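\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Reconstruction of the Optimal Transport Cost\\ from Total Costs Alone in Polynomial Time}
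\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal transport (OT) asks for the cost matrix behind observed solutions of transport problems. If plans and potentials are observed, an entry of the cost can be read off as soon as one plan uses it. If only the total costs are observed, reconstruction is NP-hard. We show that this gap closes, up to polynomial factors, once the marginals are slightly random. From total costs alone, a polynomial-time algorithm reconstructs every entry that the unobserved plans use polynomially often. No structure or nondegeneracy of the cost is required, and one fixed set of exact observations yields arbitrarily many digits. The result holds for every cost if the laws of the marginals are known. If they are unknown, and even differ between observations, it holds for a cost drawn from any prior that can be simulated. For uniform marginals and generic costs, the algorithm also predicts the exact OT plan of new marginals with high probability, without having seen a single plan.
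\end{abstract}

\section{Introduction}

A shipping company, a network operator or a matching market often discloses its supplies, its demands and its total expenditure, but neither the individual assignments nor their prices. We ask how much of the underlying cost structure can be computed from such aggregate figures.

Let $N,M\ge2$ and let $\Delta_N$ be the probability simplex in $\R^N$. For a cost matrix $c\in\R^{N\times M}$ and a pair of marginals $b=(\mu,\nu)\in\B\coloneqq\Delta_N\times\Delta_M$, the \emph{total cost} is
\begin{equation}\label{eq:OT}
 \OT_c(b)\coloneqq\min_{\pi\in\Pi(b)}\inner{c}{\pi}
 =\max\{\inner f\mu+\inner g\nu: f_i+g_j\le c_{i,j}\text{ for all }i,j\},
\end{equation}
where $\Pi(b)$ consists of the nonnegative matrices with row sums $\mu$ and column sums $\nu$. The minimizers are the \emph{OT plans} and the maximizers are the \emph{optimal potentials}. A plan $\pi$ \emph{uses} the entry $e=(i,j)$ if $\pi_e>0$.

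Most work on inverse OT starts from observed plans, often with entropic regularization; see \cite{SW,APP} and, for recent developments, \cite{BLS,PPT}. Gonz\'alez-Sanz, Groppe and Munk \cite{GGM} classified what the different kinds of observations reveal on finite spaces, following their study of the continuous case \cite{GGM0}. The two ends of their classification look very different. If total costs, plans and potentials are all observed, then $c_e$ is determined precisely when some observed plan uses $e$, and it is immediate to compute \cite[Theorem~2.36]{GGM}. If only total costs are observed, their criterion requires one linear program for each way of choosing a vertex from every observed transport polytope \cite[Theorem~2.6]{GGM}. They suggest that this case is computationally difficult \cite[Remarks~2.9 and~2.10]{GGM}, and their estimators all take the plans as input.

This paper is about the second case. We normalize $c\in[0,1]^{N\times M}$. We observe $K$ pairs of marginals $b^{(k)}\in\B$ and numbers $y^{(k)}$ with
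\begin{equation}\label{eq:obs}
 |y^{(k)}-\OT_c(b^{(k)})|\le\zeta,\qquad k=1,\dots,K. \tag{OBS}
\end{equation}
Here $\zeta\in(0,1)$ is the precision of the data. Exact total costs satisfy \eqref{eq:obs} for every $\zeta$, and then $\zeta$ is ours to choose.

Several neighbouring problems have been studied. Ground metric learning fits a cost through a difference of convex functions and uses local search \cite{CA}. By \eqref{eq:OT}, $\OT_c$ is the support function of a polyhedron with known facet normals. Dostert and Jochemko \cite{DJ} fit polytopes with known facet normals by convex programming when the normal fan is given. In OT, giving the fan amounts to giving all the plans. The function $\OT_c$ is also max-affine, but guarantees for max-affine regression \cite{GPGR} depend on the number of affine pieces, which here is generically $\binom{N+M-2}{N-1}$. Finally, for integer costs one could treat each total cost as a knapsack problem and apply lattice reduction \cite{LO}. That approach needs exponentially accurate data and does not apply to real costs. We know of no earlier polynomial-time method that reconstructs general costs exactly from passively observed total costs.

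\subsection{Summary of main results}

Our main finding is that, for slightly random marginals, total costs are as useful for reconstruction as full information, up to polynomial factors. The marginals are assumed independent, with densities that satisfy a one-sided regularity condition with parameter $\lambda$ (Definition~\ref{def:reg}). This covers uniform marginals. It also covers arbitrary marginals after a small random perturbation, as in smoothed analysis \cite{ST}.

\paragraph{Arbitrary marginals} Without randomness, reconstruction is NP-hard and deciding identifiability is coNP-hard, already for $N=2$ (Proposition~\ref{prop:hard}).

\paragraph{Known laws} An algorithm reconstructs every entry that the $K$ unobserved plans use, in expectation, at least $\operatorname{poly}(N,M,\lambda,\log K)$ times (Theorem~\ref{thm:main}). This holds for all cost matrices simultaneously, and it does not matter whether the remaining entries are identifiable. The error is proportional to $\zeta$, the running time is proportional to $\log(2/\zeta)$, and the number of observations does not depend on $\zeta$. Even under full information an entry has to be used once, so the requirement is optimal up to the polynomial.

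\paragraph{Unknown laws} Suppose that each observation has its own unknown law. The same conclusion holds if the cost is drawn from any prior that we can simulate (Theorem~\ref{thm:unknown}). No density is estimated.

\paragraph{Plans} For uniform marginals and generic $c$, the reconstructed matrix has exactly the same OT plan as $c$ on all but a fraction $\operatorname{poly}(N,M,\log K)/K$ of all marginals (Theorem~\ref{thm:plans}).

\medskip
The algorithm approaches $c$ from below. When the current matrix predicts a total cost that is too small, some entry used by its plan is too small, but the observation does not say which. We find such an entry by integration by parts, in the spirit of Stein's identity and average derivative estimation \cite{Stein,HS}. The main obstacle to exactness is that rarely used entries are never learned. Their errors remain large and would dominate any average of the residuals. We therefore test one dyadic scale of the residuals at a time, and prove that only polynomially many scales matter, whatever the cost and the precision.

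\subsection{Organization of the Work}

Subsection~\ref{sec:prelim} collects notation and the integration by parts formula. Subsections~\ref{sec:hard}, \ref{sec:known} and~\ref{sec:unknown} treat arbitrary marginals, known laws and unknown laws, respectively. Section~\ref{sec:plans} deals with the prediction of plans.

\section{Main Results. Reconstruction of the Cost Matrix}

\subsection{Notation and Preliminary Results}\label{sec:prelim}

Put $D\coloneqq NM$ and $d\coloneqq N+M-1$. Inequalities between matrices are entrywise, and $C,C_0$ denote absolute constants. We view an entry $e=(i,j)$ as an edge of the complete bipartite graph and write $a_e\in\B$ for the pair of Dirac measures at $i$ and $j$. The $a_e$ are the vertices of the $(d-1)$-dimensional polytope $\B$, and $\Pi(b)=\{\pi\ge0:\sum_e\pi_ea_e=b\}$. For a function $F$ on $\B$ and $t\in[0,1)$ let
\[
 \Phi_{e,t}(b)\coloneqq(1-t)b+ta_e,\qquad \partial_eF(b)\coloneqq\inner{\nabla F(b)}{a_e-b}.
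\]
At every point of differentiability,
\begin{equation}\label{eq:euler}
 \sum_e\pi_e\,\partial_eF(b)=0\qquad\text{for all }\pi\in\Pi(b).
\end{equation}

A \emph{cycle} is a matrix $\gamma$ with alternating entries $\pm1$ along a cycle of the bipartite graph and zeros elsewhere. Let $\gap(c)\coloneqq\min_\gamma|\inner c\gamma|$, and call $c$ \emph{generic} if $\gap(c)>0$. For any matrix $u$, let $\pi^u(b)$ be the lexicographically smallest OT plan for the cost $u$. For a spanning tree $T$, let $\sigma_T$ be the simplex with the $d$ vertices $a_e$, $e\in T$.

We use the standard fact that $n$ linear forms on $\R^p$ have at most $(2n+1)^p$ sign patterns.

\begin{lemma}\label{lem:tri}
For every $u$ there is a family $\mathfrak T(u)$ of spanning trees whose simplices triangulate $\B$, such that $\pi^u$ is given on each of these simplices by the barycentric coordinates. All simplices $\sigma_T$ have the same volume, and the barycentric coordinates of any $a_e$ with respect to any $\sigma_T$ lie in $\{0,\pm1\}$. There are at most $J\coloneqq(2(d+1)!+1)^D$ different maps $\pi^u$.
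\end{lemma}

\begin{proof}
For generic $u$, the first two assertions are the classical description of parametric OT by a regular triangulation of a product of simplices \cite[Sections~1.2 and~6.2]{DRS}. In general, the difference of two plans in $\Pi(b)$ is a nonnegative combination of cycles that agree with it in sign. Hence $\pi=\pi^u(b)$ if and only if $(\inner u\gamma,\gamma_1,\dots,\gamma_D)$ is lexicographically positive for every cycle $\gamma$ that is a feasible direction at $\pi$. So $\pi^u=\pi^{u'}$ for the generic matrix $u'=u+(\epsilon,\epsilon^2,\dots,\epsilon^D)$ with small $\epsilon>0$. Moreover, $\pi^u$ depends only on the signs of the numbers $\inner u\gamma$, and there are at most $(d+1)!$ cycles up to sign.
\end{proof}

In particular, $\pi^u$ is Lipschitz. For $b$ in the interior of a simplex of $\mathfrak T(c)$ define
\[
 \ell_e(b)\coloneqq\OT_c(b)+\partial_e\OT_c(b).
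\]
This is the value at $a_e$ of the tangent plane of $\OT_c$ at $b$, that is, the sum $f_i+g_j$ of the optimal potentials. By Lemma~\ref{lem:tri}, it is a combination of entries of $c$ with coefficients in $\{0,\pm1\}$. Convexity of $\OT_c$ gives $\ell_e\le c_e$, and \eqref{eq:euler} gives $\sum_e\pi_e\ell_e(b)=\OT_c(b)$ for $\pi\in\Pi(b)$. Hence $\ell_e(b)=c_e$ if some OT plan of $b$ uses $e$.

Given a second matrix $u$, we call $R\coloneqq\OT_c-\OT_u$ the \emph{residual}. Applying the preceding facts to both matrices, we have almost everywhere
\begin{equation}\label{eq:res}
 R=\sum_e\pi^u_e(\ell_e-u_e),\qquad\qquad \partial_eR=\ell_e-u_e-R\quad\text{on }\{\pi_e^u>0\}.
\end{equation}
Convexity also gives $\OT_c(\Phi_{e,t}b)\ge(1-t)\OT_c(b)+t\ell_e(b)$ and $\OT_u(\Phi_{e,t}b)\le(1-t)\OT_u(b)+tu_e$. If $u\le c$, then $R\ge0$, and therefore
\begin{equation}\label{eq:push}
 R(\Phi_{e,t}b)\ge t\,(\ell_e(b)-u_e).
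\end{equation}

\begin{definition}\label{def:reg}
Let $\lambda\ge0$. A probability density $\rho$ on $\B$ is \emph{$\lambda$-regular} if it is positive and $C^1$ on the relative interior of $\B$, and $\partial_e\log\rho\ge-\lambda$ there for all $e$. We write $H\coloneqq d+\lambda$.
\end{definition}

\begin{example}[Perturbed marginals]\label{ex:dir}
For $z\in\lambda\Delta_{N+M}$, the density $\rho(b)\propto\prod_rb_r^{z_r}$ makes $\mu$ and $\nu$ independent Dirichlet vectors. It is $\lambda$-regular because
\begin{equation}\label{eq:score}
 \partial_{(i,j)}\log\rho(b)=\frac{z_i}{\mu_i}+\frac{z_{N+j}}{\nu_j}-\lambda .
\end{equation}
The case $\lambda=0$ is the uniform law. For any $\bar b\in\B$, the choice $z=\lambda\bar b/2$ gives a random perturbation of $\bar b$ of expected $\ell^1$-size $O(\sqrt{d/\lambda})$. Thus a polynomial $\lambda$ allows inverse polynomial perturbations of arbitrary marginals. Finite mixtures of $\lambda$-regular densities are again $\lambda$-regular.
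\end{example}

\begin{lemma}\label{lem:reg}
Let $\rho$ be $\lambda$-regular.
\begin{enumerate}
\item[a)] For every interior point $b$ there is a vector $z=z_\rho(b)\in\lambda\Delta_{N+M}$ for which \eqref{eq:score} holds at $b$.
\item[b)] For every Borel set $A$ we have $\int_{\Phi_{e,t}A}\rho\ge(1-t)^{H-1}\int_A\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The nonnegative numbers $\lambda+\partial_{(i,j)}\log\rho(b)$ have the form $x_i+x_{N+j}$. After moving a constant between the two blocks of $x$, we may assume $x\ge0$. By \eqref{eq:euler}, $\inner xb=\lambda$. Put $z_r=x_rb_r$.

b) The derivative of $t\mapsto\log\rho(\Phi_{e,t}b)$ is at least $-\lambda/(1-t)$. Hence $\rho(\Phi_{e,t}b)\ge(1-t)^\lambda\rho(b)$. The Jacobian of $\Phi_{e,t}$ is $(1-t)^{d-1}$.
\end{proof}

For $z\in\lambda\Delta_{N+M}$ and $e=(i,j)$ define the weights
\[
 s^u_e(b,z)\coloneqq\Bigl(H-\frac{z_i}{\mu_i}-\frac{z_{N+j}}{\nu_j}\Bigr)\pi^u_e(b)-\one\{\pi^u_e(b)>0\},
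 \qquad w^u_e\coloneqq s^u_e+\pi^u_e .
\]
For $\lambda=0$, the $w_e^u$ are the dual basis of linear finite elements \cite{Woh}. Since $\pi^u_e\le\min(\mu_i,\nu_j)$ and $\pi^u(b)$ has marginals $b$, we have for every $z$
\begin{equation}\label{eq:weights}
 |s^u_e|+\pi_e^u\le H,\qquad w^u_e>0\ \Rightarrow\ \pi^u_e>\frac1{H+1},\qquad \sum_es^u_e=d-|\supp\pi^u| .
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:ibp}
If $\rho$ is $\lambda$-regular and $F$ is Lipschitz on $\B$, then
\[
 \int s^u_e(b,z_\rho(b))\,F(b)\rho(b)\,db=\int\pi^u_e(b)\,\partial_eF(b)\rho(b)\,db .
\]
\end{lemma}

\begin{proof}
Consider the Lipschitz vector field $V(b)=\pi^u_e(b)(a_e-b)$. Lemma~\ref{lem:tri} gives $\partial_e\pi^u_e=\one\{\pi^u_e>0\}-\pi^u_e$ almost everywhere. Within the affine hull of $\B$ we therefore have
\[
 \dv(\rho V)=\rho\bigl(\pi^u_e\,\partial_e\log\rho+\one\{\pi^u_e>0\}-d\,\pi^u_e\bigr)=-\rho\,s^u_e .
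\]
Let $\chi_\epsilon(b)=\prod_r\min\{b_r/\epsilon-1,1\}_+$. The field $\chi_\epsilon F\rho V$ is Lipschitz and compactly supported in the interior, so its divergence has integral zero. Each coordinate satisfies $|V_r|\le b_r$, whence $|\inner V{\nabla\chi_\epsilon}|\le2\sum_r\one\{b_r\le2\epsilon\}$. Let $\epsilon\to0$ and use dominated convergence.
\end{proof}

\subsection{Reconstruction from Arbitrary Marginals}\label{sec:hard}

We first confirm the difficulty anticipated in \cite[Remark~2.9]{GGM}. A matrix is \emph{consistent} with exact data if it reproduces all the total costs. It is \emph{identifiable} if it is the only consistent one.

\begin{proposition}\label{prop:hard}
Let $N=2$ and let the data be exact and rational. Finding a consistent matrix is NP-hard, and deciding whether a given consistent matrix is identifiable is coNP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds $c$, even under the promise that $c$ is identifiable.
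\end{proposition}

\begin{proof}
Given a formula in conjunctive normal form, take one column $j$ for each literal, and write $\bar j$ for its negation. Dirac marginals with total cost $0$ impose $c_{2,j}=0$. Taking $\mu=(1,0)$, $\nu$ uniform on $\{j,\bar j\}$ and total cost $1/2$ imposes $c_{1,j}+c_{1,\bar j}=1$. If $\nu$ is uniform on a set $I$ and $\mu=(1/|I|,1-1/|I|)$, the total cost is $\min_{j\in I}c_{1,j}/|I|$. Prescribe the value $0$ for each $I=\{j,\bar j\}$ and for each clause $I$. The consistent matrices are then in bijection with the satisfying assignments, where $j$ is true when $c_{1,j}=0$.

This proves the first claim. The second follows because it is NP-hard to decide whether a formula has a solution other than a given one. The third follows from \cite{VV}: solving uniquely satisfiable formulas in polynomial time implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

Every entry is used in these instances, and repeating the observations makes it used as often as we like. So frequent use alone does not make the problem easy.

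\subsection{Reconstruction from Random Marginals with Known Laws}\label{sec:known}

From now on, $b^{(1)},\dots,b^{(K)}$ are independent with $\lambda$-regular densities $\rho_1,\dots,\rho_K$. The symbols $\PP,\EE$ refer to a fresh pair $(k,b)$, where $k$ is uniform and $b\sim\rho_k$. The symbols $\hat\PP,\hat\EE$ refer to the empirical law of the pairs $(k,b^{(k)})$. Define
\[
 p_e(c)\coloneqq\PP(\text{some OT plan of $b$ for the cost $c$ uses $e$}).
\]
Thus $Kp_e(c)$ is the expected number of observations that use $e$.

Fix $\eta,\delta\in(0,1)$ and put $L\coloneqq\log(DHK/\delta)$. The algorithm uses the constants
\[
 \beta\coloneqq\frac\eta{12},\qquad S_0\coloneqq\lceil12D\log_2(2D)\rceil,\qquad S\coloneqq S_0\log_2W,\qquad \xi\coloneqq\frac1{624\,SDH},
\]
where $W$ is the least power of two with $W\ge2DS_0H/\beta$. If $K\eta\ge1$, then $1/\xi=O(D^2HL^2)$. It also uses a ramp and a tent function,
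\[
 \psi(x)\coloneqq\min\{x-1,4\}_+,\qquad \varphi(x)\coloneqq\min\{x-1,5-x\}_+ .
\]
Both are $1$-Lipschitz. The functions $\psi$ and $\psi-\varphi$ are nondecreasing, vanish for $x\le1$ and equal $4$ for $x\ge5$.

Let $z=(z^{(1)},\dots,z^{(K)})$ be a list in $\mathcal Z\coloneqq(\lambda\Delta_{N+M})^K$. The \emph{true list} $z^*$ has the components $z_{\rho_k}(b^{(k)})$. For a matrix $u$ and $\tau>0$, put $r_k\coloneqq y^{(k)}-\OT_u(b^{(k)})$ and
\begin{align*}
 Z_e(u,\tau;z)&\coloneqq\frac1K\sum_{k=1}^K\Bigl[s^u_e(b^{(k)},z^{(k)})\,\psi(r_k/\tau)+\pi^u_e(b^{(k)})\,\varphi(r_k/\tau)\Bigr],\\
 q(u,\tau)&\coloneqq\frac1K\,|\{k:r_k>\tau/2\}|,\qquad\qquad \theta(u,\tau)\coloneqq13H\xi\,(q(u,\tau)+\beta).
\end{align*}

\begin{algorithm}\label{alg}
The input consists of the data and a list $z\in\mathcal Z$. A \emph{scale} is a number $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge\zeta/\xi$.
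\begin{enumerate}
\item Start with $u=0$.
\item As long as $Z_e(u,\tau;z)>2\theta(u,\tau)$ for some entry $e$ and scale $\tau$, take the largest such $\tau$ and the first corresponding $e$, and replace $u_e$ by $u_e+\tau$.
\item Return $\hat c\coloneqq u$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:K}
 K\eta\ge C_0D^5H^3L^5 .
\end{equation}
With probability at least $1-\delta$ over the marginals, the following holds simultaneously for all $c\in[0,1]^{N\times M}$, all $\zeta\in(0,1)$ and all data satisfying \eqref{eq:obs}. Algorithm~\ref{alg} with the list $z^*$ stops after at most
\[
 n_{\max}\coloneqq(9H+10)\,DK\log_2(2/\zeta)
\]
steps. Its output satisfies $0\le\hat c\le c$ and
\begin{enumerate}
\item[a)] $c_e-\hat c_e\le CD^2H^2L^2\,\zeta/p_e(c)$ for every entry with $p_e(c)\ge\eta$;
\item[b)] $\PP(\OT_c-\OT_{\hat c}>t)\le\eta/6+CD^2HL^2\,\zeta/t$ for every $t>0$.
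\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first shows that the population version of $Z_e$ is positive only if $u_e$ can safely be raised by $\tau$, and that it is positive for some $e$ if residuals of size about $\tau$ occur. The second transfers this to the sample. The third shows that the residual cannot escape the tests by spreading over many scales. We write $s_e^u$ and $w_e^u$ for the weights at $(b,z_{\rho_k}(b))$ when they appear under $\EE$ or $\hat\EE$, and set
\[
 G_e(u,\tau)\coloneqq\EE\bigl[s^u_e\,\psi(R/\tau)+\pi^u_e\,\varphi(R/\tau)\bigr].
\]

\begin{lemma}\label{lem:test}
If $c_e-u_e\le\tau$, then $G_e(u,\tau)\le0$. Moreover, $\sum_eG_e(u,\tau)\ge\PP(2\tau<R\le4\tau)$.
\end{lemma}

\begin{proof}
Put $x=R/\tau$. Since $x$ is piecewise affine, $\partial_e[\psi(x)]=\one\{1<x<5\}\,\partial_ex$ almost everywhere. Lemma~\ref{lem:ibp} and \eqref{eq:res} give
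\[
 G_e=\EE\bigl[\pi^u_e\,\partial_e[\psi(x)]+\pi^u_e\varphi(x)\bigr]
 =\EE\Bigl[\pi^u_e\,\one\{1<x<5\}\Bigl(\frac{\ell_e-u_e}\tau-x+\varphi(x)\Bigr)\Bigr].
\]
The first claim follows from $\ell_e\le c_e$ and $\varphi(x)\le x-1$ on $(1,5)$. Summing the middle expression over $e$ and using \eqref{eq:euler} yields $\sum_eG_e=\EE\varphi(x)$. Finally, $\varphi\ge1$ on $[2,4]$.
\end{proof}

\begin{lemma}\label{lem:dev}
Under \eqref{eq:K} there is an event $\Omega$, determined by the marginals and of probability at least $1-\delta$, on which
\[
 |Z_e(u,\tau;z^*)-G_e(u,\tau)|\le\theta(u,\tau)\qquad\text{and}\qquad q(u,\tau)\le2\,\PP(R>\tau/4)+\beta
\]
for all $c,u,e,\zeta$, all data satisfying \eqref{eq:obs} and all $\tau\ge\zeta/\xi$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the class of all sets of pairs $(k,b)$ of the form $\{g>t,\ \OT_c-\OT_u>t'\}$. Here $c,u,e,t,t'$ are arbitrary, and $g$ is one of $(w^u_e)_+$, $(w^u_e)_-$ and $\pi^u_e$. Once the maps $\pi^c$ and $\pi^u$ are fixed, there are $3D$ choices of $g$, and $\OT_c(b)-\OT_u(b)-t'$ is linear in $(c,u,t')$. So $\mathcal A$ has at most
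\[
 m\coloneqq3DJ^2(2K+1)(4K+1)^{2D+1}
\]
traces on any $2K$ points, and $\log(2m/\delta)=O(DHL)$.

We apply the usual symmetrization for relative deviations (cf.\ \cite{Hau}). We give the argument because the observations are not identically distributed. Let $n_A=K\hat\PP(A)$, and let $n'_A$ be the same count for an independent copy of the sample. By Jensen's inequality, each of the two random variables
\[
 \sup_{A\in\mathcal A}e^{\frac{\xi K}2[\hat\PP(A)-(1+\xi)\PP(A)]},\qquad
 \sup_{A\in\mathcal A}e^{\frac{\xi K}2[\PP(A)-(1+\xi)\hat\PP(A)]}
\]
has mean at most that of $\sup_Ae^{\frac\xi2[n_A-(1+\xi)n'_A]}$. Swap each observation with its copy independently with probability $1/2$, which preserves the joint law. Given the $2K$ points, bound the supremum by the sum over traces. The mean of each term is a product of factors equal to $1$, to $e^{-\xi^2/2}$, or to $e^{-\xi^2/4}\cosh(\frac\xi2+\frac{\xi^2}4)\le1$. So both means are at most $m$. By Markov's inequality,
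\begin{equation}\label{eq:rel}
 |\hat\PP(A)-\PP(A)|\le\xi\bigl(\min\{\hat\PP(A),\PP(A)\}+\beta\bigr)\qquad\text{for all }A\in\mathcal A,
\end{equation}
except with probability $2me^{-\xi^2\beta K/2}$. This is at most $\delta$ by \eqref{eq:K}, if $C_0$ is large enough. Let $\Omega$ be the event \eqref{eq:rel}.

With $x=R/\tau$, the integrand of $G_e$ equals
\[
 (w^u_e)_+\,\psi(x)-(w^u_e)_-\,\psi(x)-\pi^u_e\,(\psi-\varphi)(x).
\]
Each of the three products has the form $g\,\chi(x)=\int_0^H\!\int_1^5\one\{g>t,\ x>t'\}\,\chi'(t')\,dt'\,dt$. This is a mixture, of total mass $4H$, of indicators of sets in $\mathcal A$ contained in $\{R>\tau\}$. Hence the empirical mean of the integrand differs from $G_e$ by at most $12H\xi(\hat\PP(R>\tau)+\beta)$.

It remains to replace $R(b^{(k)})$ by $r_k$. They differ by at most $\xi\tau\le\tau/4$, so
\[
 \hat\PP(R>\tau)\le q(u,\tau)\le\hat\PP(R>\tau/4).
\]
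By \eqref{eq:weights}, the replacement changes each summand by at most $H\xi$. It changes nothing if $r_k\le\tau/2$. This proves the first claim. The second follows from \eqref{eq:rel} for the set $\{R>\tau/4\}$, which belongs to $\mathcal A$ (take $t<0$).
\end{proof}

A \emph{dyadic interval} is an interval $(v,2v]$ with $v\in2^{\mathbb Z}$. The counting fact at the start of the next proof is known as Goemans' lemma in fractional combinatorial optimization; see \cite{Rad}.

\begin{lemma}[Few scales]\label{lem:scales}
For all $u\le c$ there is a union $I$ of at most $S$ dyadic intervals such that $\PP(R>0,\ R\notin I)\le\beta$.
\end{lemma}

\begin{proof}
The values $\ell_e(b)-u_e$ are combinations of the $p\coloneqq2D$ entries of $c$ and $u$ with coefficients in $\{0,\pm1\}$. Suppose that they meet $2n-1$ dyadic intervals. Taking every second interval gives $n$ positive values, each more than twice the previous one. Their $2^n$ subset sums are distinct and have integer coefficients in $[-n,n]$. Hence $2^n\le(2n+1)^p$. As $p\ge8$, this fails for $n=\lceil3p\log_2p\rceil$. So the values meet at most $S_0$ dyadic intervals $(v,2v]$. Let $I$ be the union of the corresponding intervals $(2v/W,2v]$.

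Suppose that $R(b)>0$ and $R(b)\notin I$. By \eqref{eq:res}, outside a null set there is an $e$ with $\ell_e(b)-u_e\ge R(b)$. This value lies in one of the intervals $(v,2v]$ above, and so $b$ belongs to
\[
 A_{e,v}\coloneqq\{\ell_e-u_e>v,\ R\le2v/W\}.
\]
Let $\Phi=\Phi_{e,2/W}$. Each iterate $\Phi^n$ with $n\ge1$ equals $\Phi_{e,t}$ for some $t\ge2/W$. By \eqref{eq:push}, $R>2v/W$ on $\Phi^nA_{e,v}$, so this set misses $A_{e,v}$. Since $\Phi$ is injective, the sets $\Phi^nA_{e,v}$, $n\ge0$, are pairwise disjoint. Lemma~\ref{lem:reg}~b) gives
\[
 1\ge\PP(A_{e,v})\sum_{n\ge0}(1-2/W)^{n(H-1)},
\]
and thus $\PP(A_{e,v})\le2H/W$. There are at most $DS_0$ pairs $(e,v)$.
\end{proof}

We analyse the algorithm for an arbitrary list, because this is needed in Subsection~\ref{sec:unknown}. Call a step $(e,\tau)$ \emph{valid} if $u_e+\tau<c_e$.

\begin{proposition}\label{prop:run}
On $\Omega$, the following holds for all $c\in[0,1]^{N\times M}$, all data satisfying \eqref{eq:obs} and all $z\in\mathcal Z$.
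\begin{enumerate}
\item[(i)] If the algorithm makes an invalid step $(e,\tau)$ at $u$, then $Z_e(u,\tau;z)-Z_e(u,\tau;z^*)>\theta(u,\tau)$.
\item[(ii)] After at most $n_{\max}$ valid steps, it stops or makes an invalid step.
\item[(iii)] If all its steps are valid, its output satisfies the conclusions of Theorem~\ref{thm:main}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Lemma~\ref{lem:test} gives $G_e\le0$, so $Z_e(u,\tau;z^*)\le\theta$ by Lemma~\ref{lem:dev}. The step was made because $Z_e(u,\tau;z)>2\theta$.

(ii) A valid step has $\tau<1$. So $2\tau$ is a scale, and the test failed there. Since $\theta$ is nonincreasing in $\tau$, we get $Z_e(u,\tau;z)>Z_e(u,2\tau;z)$. Some observation $k$ contributes positively to this difference. With $x=r_k/\tau$, its contribution is proportional to
\[
 w^u_e(b^{(k)},z^{(k)})\bigl[\psi(x)-\psi(x/2)\bigr]-\pi^u_e(b^{(k)})\bigl[(\psi-\varphi)(x)-(\psi-\varphi)(x/2)\bigr].
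\]
Both brackets are nonnegative, and the first vanishes unless $1<x<10$. By \eqref{eq:weights},
\[
 \tau<r_k<10\tau\qquad\text{and}\qquad\pi^u_e(b^{(k)})>1/(H+1).
\]
Charge the step to the triple $(e,\tau,k)$. Suppose that a triple is charged $n$ times, first at $u$ and last at $u'$. Then $u'\ge u$ and $u'_e-u_e\ge(n-1)\tau$, so
\[
 9\tau>\OT_{u'}(b^{(k)})-\OT_u(b^{(k)})\ge\inner{u'-u}{\pi^{u'}(b^{(k)})}\ge\frac{(n-1)\tau}{H+1}.
\]
Thus $n<9H+10$. There are at most $DK\log_2(2/\zeta)$ triples.

(iii) Validity gives $0\le\hat c\le c$. Let $u=\hat c$ and $Q(t)\coloneqq\PP(R>t)$. By \eqref{eq:weights}, the sum $\sum_eZ_e(u,\tau;z)$ does not depend on $z$. At termination it is at most $2D\theta(u,\tau)$. Lemmas~\ref{lem:test} and~\ref{lem:dev} now give, for every scale,
\[
 \PP(2\tau<R\le4\tau)\le3D\,\theta(u,\tau)\le78DH\xi\,\bigl(Q(\tau/4)+\beta\bigr)=\frac{Q(\tau/4)+\beta}{8S}.
\]
The final bound is trivially true for $\tau>1$, since $R\le1$. Let $t\in2^{\mathbb Z}$ with $t\ge\zeta/\xi$. We sum over those intervals $(2\tau,4\tau]$ from Lemma~\ref{lem:scales} that have $\tau\ge4t$, and obtain
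\[
 Q(8t)\le\beta+\tfrac18\bigl(Q(t)+\beta\bigr).
\]
If $t_0<2\zeta/\xi$ is the least such $t$, induction yields $Q(8^nt_0)\le8^{-n}+2\beta$. Therefore
\begin{equation}\label{eq:tail}
 Q(t)\le\frac{16\zeta}{\xi t}+\frac\eta6\qquad\text{for all }t>0,
\end{equation}
which is b). By continuity of the right-hand side, the same bound holds for $\PP(R\ge t)$.

For a), suppose that $p_e(c)\ge\eta$ and $h\coloneqq c_e-\hat c_e>0$. The set $U=\{\ell_e=c_e\}$ has probability at least $p_e(c)$. By \eqref{eq:push}, $R\ge h/H$ on $\Phi_{e,1/H}U$. By Lemma~\ref{lem:reg}~b), this image has probability at least $(1-1/H)^{H-1}p_e(c)\ge p_e(c)/3$. Comparing with \eqref{eq:tail} gives $h\le96H\zeta/(\xi\,p_e(c))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\Omega$. By Proposition~\ref{prop:run}~(i), no step is invalid when $z=z^*$. Now apply (ii) and (iii).
\end{proof}

\begin{remark}[Computational complexity and exactness]
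One step requires the $K$ plans $\pi^u(b^{(k)})$. Each is found by solving at most $D+1$ minimum cost flow problems, in strongly polynomial time \cite{Tar}. The total number of arithmetic operations is therefore polynomial in $N,M,\lambda,K$ and $\log(2/\zeta)$. It can be made linear in $\log(2/\zeta)$: by the proof of Proposition~\ref{prop:run}~(ii), only $\tau=1$ and the scales with $\tau<r_k<10\tau$ for some $k$ need to be tested, and these are easy to track because each $r_k$ is nonincreasing.

For exact data, the same observations serve every $\zeta$. If $p_e(c)\ge\eta$ and $c_e$ is rational with denominator at most $B$, choose $\zeta$ so that the error in a) is below $1/(2B^2)$. Continued fractions then return $c_e$ itself, in time polynomial in $\log B$. The other entries may be arbitrary real numbers. The exponents in \eqref{eq:K} are large, and we have not tried to optimize them.
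\end{remark}

\begin{remark}[Optimality]
Let $c\in(0,1)^{N\times M}$ be generic, and obtain $c'$ by a small change of $c_e$. Then $\pi^c=\pi^{c'}$. With probability at least $1-Kp_e(c)$, no observation uses $e$, and the two matrices have the same total costs, plans and potentials. So $K$ must be at least of order $1/p_e(c)$ even under full information. Theorem~\ref{thm:main} attains this dependence up to logarithms. Note also that a new pair of marginals uses one of the entries not covered by a) with probability at most $D\eta$.
\end{remark}

Theorem~\ref{thm:main} does not by itself tell us which entries are used often, and the data need not contain this information. If all marginals fall into one simplex of $\mathfrak T(c)$, the matrix $(f_i+g_j)_{i,j}$ fits the data as well as $c$ does. The next corollary gives the link to identifiability. For uniform marginals and generic costs, Section~\ref{sec:plans} also locates the frequent entries.

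\begin{corollary}
Suppose that the data are exact and that $\Omega$ holds. If $p_e(c)\ge\eta$, then $c_e\le c'_e$ for every consistent $c'\in[0,1]^{N\times M}$. If $p_e(c)\ge\eta$ and $c_e<1$ for all $e$, then $c$ is identifiable in $[0,1]^{N\times M}$ if and only if for each $e$ there is a $k$ such that all OT plans of $b^{(k)}$ use $e$.
\end{corollary}

\begin{proof}
The algorithm sees only the data, so $\hat c\le c'$ for every $\zeta$. Letting $\zeta\to0$ proves the first claim. If $c'\ge c$ is consistent, then every OT plan of $b^{(k)}$ for $c'$ is also optimal for $c$, and $c'=c$ on its support. This gives sufficiency. Conversely, if every observation has an OT plan that avoids $e$, then $c_e$ can be raised without changing the data.
\end{proof}

\subsection{Reconstruction from Random Marginals with Unknown Laws}\label{sec:unknown}

In Example~\ref{ex:dir}, knowing $z^*$ means knowing the marginals before their perturbation. Usually we do not, and a single draw from each $\rho_k$ is not enough to estimate it. We now assume only that $\lambda$ is known.

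In exchange, we take the cost to be random, as in Bayesian inverse OT \cite{SW}. A \emph{simulator} is a random procedure that receives the marginals and returns a matrix $c\in[0,1]^{N\times M}$ together with data satisfying \eqref{eq:obs}. The basic example draws $c$ from a prior and computes its exact or rounded total costs. Nothing is assumed about the prior.

\begin{theorem}\label{thm:unknown}
Assume \eqref{eq:K}. Suppose that the unknown cost and the observed data come from one call of a simulator, and that further independent calls are available. There is an algorithm, which does not know $\rho_1,\dots,\rho_K$, whose output satisfies $0\le\hat c\le c$ and a), b) of Theorem~\ref{thm:main} with probability at least $1-3\delta$. Its number of calls and of arithmetic operations is polynomial in $N,M,\lambda,K,1/\delta$ and $\log(2/\zeta)$.
\end{theorem}

By Proposition~\ref{prop:run}, a wrong list can do harm only through an invalid step. On a simulated cost we can recognize such a step, and it yields a hyperplane that separates the list from $z^*$. This can happen only polynomially often. The final list need not be close to $z^*$. We combine the perceptron argument \cite{Nov} with the conversion of mistake bounds into probabilistic guarantees \cite{Ang}. A similar way of learning a surrogate appears in multicalibration \cite{HKRR}.

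\begin{proof}
Put $\theta_0\coloneqq13H\xi\beta$, $n_1\coloneqq\lceil(\xi\beta)^{-2}\rceil$ and $n_2\coloneqq\lceil\delta^{-1}\log((n_1+1)/\delta)\rceil$. Start with any $z\in\mathcal Z$ and repeat the following trial.

Call the simulator on the observed marginals. Run Algorithm~\ref{alg} with the list $z$ on the simulated data, until it stops or makes a step that is invalid for the simulated cost. In the second case, let $(e,\tau)$ be that step, made at $u$. Let $g$ be the gradient of the affine function $Z_e(u,\tau;\cdot)$, and replace $z$ by the Euclidean projection of $z-\frac{\theta_0K}{32}g$ onto $\mathcal Z$. This is a projection onto a product of simplices, and is computed by sorting.

Once a list survives $n_2$ consecutive trials unchanged, run Algorithm~\ref{alg} with it on the real data. Abort if there are more than $n_1$ updates, or if a run exceeds $n_{\max}+1$ steps. This ensures the stated complexity.

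Condition on marginals for which $\Omega$ holds. The vector $g$ has at most $2K$ nonzero coordinates. Each has absolute value at most $4/K$, because $\pi^u_e\le\min(\mu_i,\nu_j)$ and $\psi\le4$. So $\|g\|^2\le32/K$. Proposition~\ref{prop:run}~(i) gives $\inner g{z-z^*}>\theta_0$. The projection does not increase the distance to $z^*\in\mathcal Z$. Hence each update decreases $\|z-z^*\|^2$ by at least $\theta_0^2K/32$. Initially this quantity is at most $2\lambda^2K$, so there are at most $64\lambda^2/\theta_0^2\le n_1$ updates. Together with Proposition~\ref{prop:run}~(ii), this shows that the trials are never aborted.

Call a list poor if a fresh trial leads to an invalid step with probability greater than $\delta$. A poor list survives $n_2$ trials with probability at most $e^{-\delta n_2}$, and at most $n_1+1$ lists are tried. Thus the final list is poor with probability at most $\delta$. Given the marginals, the real cost and data are independent of the trials. If the final list is not poor, all steps on the real data are therefore valid with probability at least $1-\delta$. Proposition~\ref{prop:run}~(ii) and (iii) complete the proof.
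\end{proof}

\begin{remark}[Approximately known laws]
No simulator is needed if we know a list $z\in\mathcal Z$ with $\|z-z^*\|_\infty\le H\xi$. In that case $|Z_e(u,\tau;z)-Z_e(u,\tau;z^*)|\le8H\xi\,q(u,\tau)\le\theta(u,\tau)$, so no step is invalid and Theorem~\ref{thm:main} holds for every cost. We do not know whether polynomial-time reconstruction is possible for every cost when the laws are entirely unknown.
\end{remark}

\section{Statistical Application: Prediction of the OT Plans}\label{sec:plans}

A cost is usually learned in order to predict assignments in new situations. Accurate total costs do not give accurate plans in general, since $\hat c$ may have ties that $c$ does not have. For uniform marginals, the equal volumes in Lemma~\ref{lem:tri} force such ties to be rare.

\begin{theorem}\label{thm:plans}
Suppose that the marginals are independent and uniform on $\B$, and that \eqref{eq:K} holds with $H=d$. With probability at least $1-\delta$, for every generic $c\in[0,1]^{N\times M}$ and all data satisfying \eqref{eq:obs}, the output of Algorithm~\ref{alg} with $z=0$ satisfies
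\[
 \PP\bigl(\pi^{\hat c}(b)\ne\pi^c(b)\bigr)\le\eta+CD^2d^3L^2\,\frac{\zeta}{\gap(c)} .
\]
\end{theorem}

The theorem follows at once from Theorem~\ref{thm:main}~b) and the next lemma.

\begin{lemma}
Let $c$ be generic, let $u\le c$ and let $b$ be uniform on $\B$. Then
\[
 \PP(\pi^u\ne\pi^c)\le6\,\PP\Bigl(R>\frac{\gap(c)}{9d^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $t=\gap(c)/(9d)$. By Lemma~\ref{lem:tri}, the families $\mathfrak T(c)$ and $\mathfrak T(u)$ have the same size $n$, and each simplex has probability $1/n$. Call $T\in\mathfrak T(c)$ \emph{good} if $R\le t$ on $\sigma_T$, and let $n_0$ be the number of the other trees in $\mathfrak T(c)$.

On $\sigma_T$ the function $R$ is concave and nonnegative. If $R(b_0)>t$ for some $b_0\in\sigma_T$, then $R>t/d$ on $(1-\frac1d)\sigma_T+\frac1db_0$. This set has at least a third of the volume of $\sigma_T$. Hence
\begin{equation}\label{eq:bad}
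 n_0/n\le3\,\PP(R>t/d).
\end{equation}

For a good tree $T$, consider the points $x_{T,e}=\frac34a_e+\frac1{4d}\sum_{e'\in T}a_{e'}$, $e\in T$. Link $T$ to $T'\in\mathfrak T(u)$ if $\sigma_{T'}$ contains one of them. Every good tree has at least one link.

\emph{Each $T'$ is linked to at most one good tree.} Let $F_T$ be the affine extension of $\OT_c$ from $\sigma_T$, and $F'_{T'}$ that of $\OT_u$ from $\sigma_{T'}$. On $\sigma_T$ we have $F_T-F'_{T'}\ge R\ge0$. If the trees are linked, this difference is at most $t$ at some $x_{T,e}$. So its values at the vertices of $\sigma_T$ sum to at most $4dt$. By Lemma~\ref{lem:tri}, $|F_T-F'_{T'}|\le4dt$ at every vertex of $\B$. Suppose that $T'$ were linked to distinct $T_1,T_2$, and take $e\in T_2\setminus T_1$. Then $|c_e-F_{T_1}(a_e)|\le8dt<\gap(c)$. This is impossible, since $c_e-F_{T_1}(a_e)$ is the cost of the cycle that $e$ closes in $T_1$.

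\emph{A good tree with only one link belongs to $\mathfrak T(u)$.} In this case all points $x_{T,e}$ lie in one simplex $\sigma_{T'}$. If a barycentric coordinate of $\sigma_{T'}$ were $-1$ at $a_e$ for some $e\in T$, it would be at most $-\frac34+\frac14<0$ at $x_{T,e}$. So $a_e\in\sigma_{T'}$ for all $e\in T$, which means $T=T'$.

Let $n'$ be the number of good trees outside $\mathfrak T(u)$. Counting links gives $(n-n_0)+n'\le n$, that is, $n'\le n_0$. The maps $\pi^u$ and $\pi^c$ agree on all common simplices. Therefore $\PP(\pi^u\ne\pi^c)\le2n_0/n$, and \eqref{eq:bad} concludes the proof.
\end{proof}

\begin{remark}
For exact data, the second term in Theorem~\ref{thm:plans} can be made smaller than $\eta$. The gap of $c$ then enters only the running time, through its logarithm, and not the number of observations. With the smallest $\eta$ allowed by \eqref{eq:K}, the predicted plan is exactly right except with probability $O(D^5d^3L^5/K)$. Moreover, $\PP(\pi^{\hat c}_e>0)$ is within $2\eta$ of $p_e(c)$ and can be estimated by simulation. So we can also recognize, up to a constant factor in $\eta$, the entries to which Theorem~\ref{thm:main}~a) applies.
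\end{remark}

\end{document}
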